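\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bo}{\mathbf{1}}

\title{Random Coefficients in Discrete Max-Linear Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Discrete max-linear Bayesian networks have no edge coefficients, and Hollering and Sullivant proved that they are toric after a linear change of coordinates. We put independent Bernoulli coefficients with unknown means on some of the edges. For three or more states, the resulting model is toric in some linear coordinates if and only if every random edge that is not bypassed by a path of fixed edges starts at a source. When all edges are random we find, for every DAG and every number of states, the largest dimension of a torus acting on the model. It can stay bounded while the dimension of the model grows quadratically in the number of vertices. In particular, a fully observed leaky noisy-OR network is toric in some linear coordinates if and only if every vertex with at least two parents is a sink.
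\end{abstract}

\maketitle

\section{Introduction}

In a max-linear Bayesian network \cite{GK18}, each vertex $i$ of a directed acyclic graph $\cd=(V,E)$ takes the maximum of its own innovation $Z_i$ and the values of its parents, each multiplied by an edge coefficient. Hollering and Sullivant \cite{HS21} removed the coefficients and let the innovations take values in $\{0,\ldots,k-1\}$. They proved that the resulting discrete max-linear Bayesian network (D-MLBN) is always toric after a linear change of coordinates. Their theorem extends that of Beerenwinkel, Eriksson, and Sturmfels for conjunctive Bayesian networks \cite{BES07}.

In this note we ask how much of the theorem survives when coefficients are put back. The only multipliers that map $\{0,\ldots,k-1\}$ to itself are $0$ and $1$, so we study the equations
\begin{equation}\label{eqn:sem}
X_i=\bigvee_{j\in\pa(i)}C_{ij}X_j\vee Z_i ,
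\end{equation}
where $C_{ij}=1$ on \emph{fixed} edges and $C_{ij}$ is a Bernoulli variable on \emph{random} edges. Each random edge carries one parameter, as in the continuous model. Kl\"uppelberg and S\"onmez \cite{KS18} studied randomly deleted edges for continuous innovations. When $k=2$ and all edges are random, \eqref{eqn:sem} is the noisy-OR network \cite{P88,HEH11} with a leak at every vertex.

To show that a model is not toric, one has to exclude every change of coordinates. G\"orgen, Maraj, and Nicklasson \cite{GMN22} conjectured that all Bayesian networks with unrestricted conditional probability tables are toric. Nicklasson \cite{N22} gave a sufficient condition and a counterexample on four vertices. Maraj and Pal \cite{MP23} introduced the symmetry Lie algebra as an obstruction, Kahle and Vill \cite{KV24} developed it into a decision procedure for a given ideal, and Biaggi et al.\ \cite{BDGMM26} compute such symmetries for parametrized varieties. We use the same obstruction. To treat all DAGs at once, we start from a torus that visibly acts on the model and study only the symmetries that commute with it.

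Our first result, Theorem \ref{thm:main}, gives the exact limit of the theorem of \cite{HS21} among the models \eqref{eqn:sem} with $k\geq3$. After discarding random edges that have no effect, the model is toric if and only if all random edges start at sources. So a single random coefficient anywhere else destroys the toric structure, whatever the rest of the graph is. Our second result, Theorem \ref{thm:complexity}, measures the failure when all edges are random, for every $k\geq 2$. For $k\geq3$ it says that a largest torus acts with general orbits of codimension
\[
\sum_{i\text{ neither a source nor a sink}}\bigl(k-1+|\pa(i)|\bigr).
\]
For $k=2$ the sum runs over a subset of these vertices, and this classifies the toric noisy-OR networks. All vertices are observed throughout. For binary networks with both fixed and random edges we obtain only a sufficient condition.

Section 2 reviews the D-MLBN model and linear symmetries. Section 3 introduces random coefficients and extends the toric parameterization. Sections 4 and 5 prove the two main results.

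\section{Preliminaries}

In this section we fix notation and describe the obstruction to being toric. We write $\langle\,\cdot\,\rangle$ for linear span over $\cc$.

\subsection{Graphs and the D-MLBN Model}

Let $\cd=(V,E)$ be a directed acyclic graph (DAG) on $V=\{1,\ldots,n\}$, numbered so that $j\to i$ implies $j<i$. The parents and ancestors of $i$ are denoted $\pa(i)$ and $\an(i)$. A \emph{source} has no parents and a \emph{sink} has no children.

Let $k\geq2$, and let $Z_1,\ldots,Z_n$ be independent with values in $\{0,\ldots,k-1\}$. As in \cite{HS21}, put $\theta^{(i)}_r=\Pr(Z_i=r)$ and $\alpha^{(i)}_r=\Pr(Z_i\leq r)$, so that $\alpha^{(i)}_{k-1}=1$. The D-MLBN model is \eqref{eqn:sem} with all $C_{ij}=1$. Its states are the maps $g:V\to\{0,\ldots,k-1\}$ that weakly increase along edges. For such a $g$ we have $X\leq g$ if and only if $Z\leq g$, so
\begin{equation}\label{eqn:hs}
\Pr(X\leq g)=\prod_i\alpha^{(i)}_{g_i}.
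\end{equation}
These are the toric coordinates of \cite[Theorem 4.3]{HS21}. The probabilities of individual states are recovered from them by M\"obius inversion.

\subsection{Linear Symmetries}\label{sec:sym}

Let $p=(p_x)_{x\in\cg}$ be a vector of linearly independent polynomials in $m$ parameters. Assume that $\sum_xp_x=1$ and that the $p_x$ generate the field $K$ of complex rational functions in the parameters. Let $Y\subseteq\cc^{\cg}$ be the Zariski closure of the image of the homogenized map $tp$. It is a cone of dimension $m+1$. We identify the linear forms on $\cc^\cg$ with $W=\langle p_x:x\in\cg\rangle$, and the rational functions of degree zero on $Y$ with $K$.

We call the model \emph{toric} if $Y$ has a monomial parameterization in some complex linear coordinates. Let $G$ be the group of invertible linear maps preserving $Y$, and let $T$ be a maximal torus of $G$. The \emph{complexity} of the model is
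\[
\kappa=\dim Y-\dim T .
\]
Maximal tori are conjugate, so $\kappa$ is well defined. In coordinates that diagonalize $T$, a general point of $Y$ has no zero entry and hence has trivial stabilizer. Thus $\kappa$ is the codimension of a general $T$-orbit in $Y$, and the model is toric if and only if $\kappa=0$.

By a \emph{symmetry} we mean an element of the Lie algebra of $G$; see \cite{MP23,KV24,BDGMM26}. A complex matrix $L$ is a symmetry exactly when its linear vector field is tangent to $Y$ at a general point. This means that $Lp$ lies in the $K$-span $\ct$ of $p$ and its partial derivatives. Let $L$ act on $W$ by $Lp_x=\sum_yL_{xy}p_y$. The condition then reads
\[
Lf=\delta f+cf\qquad(f\in W)
\]
for a derivation $\delta$ of $K$ over $\cc$ and an element $c\in K$. We write $L=\delta+c$ and regard $L$ as an operator on $K$. The derivation $\delta$ is the action of the vector field on functions of degree zero. With the notation $\delta\log\phi=\delta\phi/\phi$ we have
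\begin{equation}\label{eqn:twist}
L(\phi f)=\phi\,(L+\delta\log\phi)f .
\end{equation}

\begin{lemma}\label{lem:obstruction}
Let $S\subseteq G$ be a torus and let $\phi_1,\ldots,\phi_e\in K$ be algebraically independent. Suppose that $\delta\phi_1=\cdots=\delta\phi_e=0$ for every symmetry $\delta+c$ that preserves each weight space of $S$ in $W$. Then $\kappa\geq e$.
\end{lemma}

\begin{proof}
Choose a maximal torus $T$ containing $S$. Its Lie algebra commutes with $S$ and so preserves the weight spaces. Since $T$ is connected, the $\phi_i$ are $T$-invariant. Therefore a general orbit has codimension at least $e$.
\end{proof}

\begin{rmk}
Polynomial changes of coordinates give nothing more (compare \cite[Remark 3.7]{N22}). Suppose that a torus acts faithfully on $Y$ by arbitrary algebraic automorphisms. It preserves the set of points of multiplicity $\deg Y$. These are the vertices of the cone, and they form the linear space $\{y:Y+y=Y\}$. A torus acting on an affine space has a fixed point, so after a translation it fixes the origin. By complete reducibility it then acts faithfully on the tangent space $\cc^\cg$, and it preserves the tangent cone $Y$. Hence it embeds in $G$, and its dimension is at most $\dim Y-\kappa$.
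\end{rmk}

\section{Networks with Random Coefficients}

In this section we define the model, show that it is toric when the random edges start at sources, and describe two kinds of tori that always act on it.

Let $N\subseteq E$ be the set of random edges. For $j\to i$ in $N$, let $C_{ij}\in\{0,1\}$ with $\Pr(C_{ij}=0)=b_{ij}$. For a fixed edge put $C_{ij}=1$ and $b_{ij}=0$. All coefficients and innovations are independent. The \emph{$k$-state model on $(\cd,N)$} is the family of distributions of the solution $X$ of \eqref{eqn:sem}. The \emph{parameters of $i$} are $\alpha^{(i)}_0,\ldots,\alpha^{(i)}_{k-2}$ and the $b_{ij}$ of the random edges into $i$.

Write $j\prec i$ if there is a directed path of fixed edges from $j$ to $i$. In that case $X_j\leq X_i$, and a random edge $j\to i$ can be deleted without changing $X$. We call $(\cd,N)$ \emph{reduced} if it has no such random edge, and we assume this from now on.

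The state space $\cg$ consists of the maps $V\to\{0,\ldots,k-1\}$ that preserve $\preceq$. The conditional distribution function of $X_i$ given its parents is
\begin{equation}\label{eqn:F}
F_i(r\mid x)=\alpha^{(i)}_r\prod_{j\in\pa(i),\ x_j>r}b_{ij}.
\end{equation}
With $F_i(-1\mid x)=0$ and $f_i(r\mid x)=F_i(r\mid x)-F_i(r-1\mid x)$, the model is parameterized by
\[
p_x=\prod_{i\in V}f_i(x_i\mid x),\qquad x\in\cg .
\]
The next lemma puts us in the setting of Section \ref{sec:sym}, with $m=n(k-1)+|N|$.

\begin{lemma}\label{lem:basic}
Fix $v\geq0$ and $x_1,\ldots,x_v$. As the other coordinates of $x$ vary, the nonzero products $\prod_{i>v}f_i(x_i\mid x)$ are linearly independent. In particular, so are the $p_x$ with $x\in\cg$. Moreover, the $p_x$ generate $K$.
\end{lemma}

\begin{proof}
For fixed values of the parents, the nonzero $F_i(r\mid x)$ are distinct monomials in the parameters of $i$, indexed by a final segment of values of $r$. So the nonzero $f_i(r\mid x)$ are linearly independent over the field generated by the other parameters. Applying this to $i=v+1,v+2,\ldots$ proves the first claim.

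For $x\in\cg$, each $f_i(x_i\mid x)$ is a ratio of marginal probabilities. Taking the parents to be zero recovers every $\alpha^{(i)}_r$. For a random edge $j\to i$, let $x$ and $x'$ be the indicator functions of $\{u:u\succeq j\}$ and $\{u:u\succ j\}$. Both are states. They vanish at $i$ because the network is reduced, and $b_{ij}=f_i(0\mid x)/f_i(0\mid x')$.
\end{proof}

The following change of coordinates is \eqref{eqn:hs} applied away from the sources. It is similar to the treatment of sinks in \cite[Remark 3.4]{N22}.

\begin{thm}\label{thm:toric}
Let $k\geq2$ and let $R$ be the set of sources. If every random edge starts in $R$, then the model on $(\cd,N)$ is toric in the coordinates
\[
q_g=\sum_{x\leq g,\ x_R=g_R}p_x,\qquad g\in\cg .
\]
\end{thm}

\begin{proof}
The change of coordinates is unitriangular. By induction along the vertices, the event $\{X\leq g,\ X_R=g_R\}$ occurs exactly when $Z\leq g$, $Z_R=g_R$, and $C_{ij}=0$ for every random edge $j\to i$ with $g_j>g_i$. The homogenized parameterization is therefore
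\[
q_g=t\prod_{i\in R}\theta^{(i)}_{g_i}\prod_{i\notin R}\alpha^{(i)}_{g_i}\prod_{j\to i\in N,\ g_j>g_i}b_{ij}.
\]
The conditions $\sum_r\theta^{(i)}_r=1$ for $i\in R$ can be dropped, since $t$ absorbs the scale of each $\theta^{(i)}$. What remains is a monomial map.
\end{proof}

\begin{ex}
Let $k=2$, and let $N=E$ consist of the four edges from $\{1,2\}$ to $\{3,4\}$. As functions of $g$, the exponents above have the same span as $1$, the $g_i$, and the products $g_ig_j$ along edges. So in the coordinates $q_g$ we obtain the variety of the binary undirected four-cycle model. Its ideal needs generators of degree four \cite{GMS06}, whereas the ideals of \cite{HS21} are generated by quadrics.
\end{ex}

We now return to an arbitrary set $N$. For a source $i$ and $\tau\in(\cc^*)^k$, the map $p_x\mapsto\tau_{x_i}p_x$ preserves $Y$, because up to scale it only changes the distribution of $Z_i$. These maps form the \emph{source torus} of $i$.

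For a sink $d$, let $p'_x$ denote the probabilities of the network with $d$ deleted. The nonzero products
\begin{equation}\label{eqn:basis}
p'_x\,F_d(r\mid x)
\end{equation}
form a basis of $W$. By \eqref{eqn:F}, rescaling the parameters of $d$ multiplies each of them by a scalar. This defines the \emph{sink torus} of $d$ in $G$. Two elements of \eqref{eqn:basis} have the same weight exactly when their monomials $F_d(r\mid x)$ agree. The source tori of vertices other than $d$ are also diagonal in this basis.

\begin{lemma}\label{lem:delete}
If the model on $(\cd,N)$ is toric, then so is the model obtained by deleting a sink.
\end{lemma}

\begin{proof}
Choose a maximal torus $T$ containing the sink torus. It preserves the space of weight zero, which is $\langle p'_x\rangle$. So $T$ acts linearly on the cone $Y'$ of the smaller model, and the dominant marginalization map $Y\to Y'$ is equivariant. A dense orbit in $Y$ maps to a dense orbit in $Y'$.
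\end{proof}

\section{Toric Structure with Three or More States}

In this section we prove the converse of Theorem \ref{thm:toric} for $k\geq3$. The proof finds a nonconstant function that is fixed by every symmetry commuting with the source and sink tori.

\begin{thm}\label{thm:main}
Let $k\geq3$ and let $(\cd,N)$ be reduced. The $k$-state model on $(\cd,N)$ is toric if and only if every edge in $N$ starts at a source.
\end{thm}

\begin{proof}
One direction is Theorem \ref{thm:toric}. For the other, call a random edge \emph{bad} if it does not start at a source. Suppose that some toric network has a bad edge, and take one with the fewest vertices. By Lemma \ref{lem:delete}, deleting any sink removes all bad edges. Hence there is a unique sink $d$, and every bad edge ends at $d$.

Let $R$ be the set of sources and let $P=V\setminus(R\cup\{d\})$, ordered by $\preceq$. All edges within $P$ are fixed. Every vertex of $P$ is an ancestor of $d$, so it lies weakly below an element of $\pa(d)\cap P$.

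Choose a bad edge $j\to d$ with $j$ maximal among the tails of bad edges. Then $j$ is maximal in $P$. Indeed, otherwise $j\prec j'$ for some $j'\in\pa(d)\cap P$. The edge $j'\to d$ could not be random, by the choice of $j$, and could not be fixed, because the network is reduced. Let $I$ be the order ideal of $P$ generated by $(\pa(d)\cap P)\setminus\{j\}$, and let $H=P\setminus I$. Then $j\in H$, and $i\preceq j$ for all $i\in H$.

\smallskip
\emph{Step 1: the weight spaces.}
In the rest of the proof, $x$ and $g$ are order-preserving maps $P\to\{0,\ldots,k-1\}$, and boldface denotes a constant map. Put $\alpha^g=\prod_{i\in P}\alpha^{(i)}_{g_i}$. Given $X_R=\bz$, the vector $X_P$ follows the D-MLBN model on $P$. Call its probabilities $u_x$, so that $\sum_{x\leq g}u_x=\alpha^g$. Define
\[
A=\langle\alpha^g\rangle=\langle u_x\rangle,\qquad
A_{\leq r}=\langle\alpha^g:g\leq\mathbf r\rangle,\qquad
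A_{\geq1}=\langle\alpha^g:g\geq\bo\rangle,
\]
\[
U_r=\langle u_x: x_j>r\text{ and }x_i\leq r\text{ for all }i\in I\rangle .
\]
Also let $\tilde A$ be the span of the probabilities $\Pr(X_P=x\mid X_R=\bo)$.

Let $S$ be generated by all source tori and the sink torus of $d$. Write $\pi_0=\Pr(X_R=\bz)$, $\pi_1=\Pr(X_R=\bo)$, and $\gamma_r=\alpha^{(d)}_r$. Since $k\geq3$, both $\gamma_0$ and $\gamma_1$ are parameters. From the basis \eqref{eqn:basis} we see that
\[
\pi_0A,\qquad \pi_1\tilde A,\qquad \pi_0\gamma_rA_{\leq r},\qquad \pi_0\gamma_rb_{dj}U_r\qquad(r=0,1)
\]
are weight spaces of $S$. The third collects the states in which no parent of $d$ exceeds $r$, and the fourth those in which $j$ is the only parent to do so.

Let $L=\delta+c$ be a symmetry that preserves the weight spaces of $S$. Put
\[
L_0=L+\delta\log\pi_0=\delta+c_0,\qquad \mu_r=\delta\log\gamma_r,\qquad \nu=\delta\log b_{dj}.
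\]
By \eqref{eqn:twist}, for $r=0,1$ we have
\begin{equation}\label{eqn:stable}
L_0A\subseteq A,\qquad (L_0+\mu_r)A_{\leq r}\subseteq A_{\leq r},\qquad (L_0+\mu_r+\nu)U_r\subseteq U_r .
\end{equation}
In particular $\mu_rA_{\leq r}\subseteq A$ and $(\mu_r+\nu)U_r\subseteq A$. Since $c_0=L_0(1)\in A$, the derivation $\delta$ preserves the field $K_P$ generated by $A$. By Lemma \ref{lem:basic}, this is the field generated by the $\alpha^{(i)}_r$ with $i\in P$.

We view $K_P$ as the function field of $\prod_{i\in P}\mathbb P^{k-1}$, with $\alpha^{(i)}_{k-1}$ as the homogenizing variable of the $i$th factor. The elements of $A$ are then multilinear forms. If $0\neq f\in A$ and $\mu f\in A$, then $\mu\in K_P$ and the poles of $\mu$ lie along factors of the form $f$. In particular, a function that multiplies two coprime forms of $A$ into $A$ has no poles, and so is constant.

\smallskip
\emph{Step 2: $L_0$ preserves $A_{\leq1}$ and $A_{\geq1}$.}
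The space $A_{\leq1}$ contains the coprime forms $\alpha^\bz$ and $\alpha^\bo$. So $\mu_1$ is constant, and $L_0$ preserves $A_{\leq 1}$.

The space $\tilde A$ is spanned by the polynomials
\[
\Pr(X_P\leq g\mid X_R=\bo)=\alpha^g\prod_{i\in P,\ g_i=0}\ \prod_{\ell\in\pa(i)\cap R}b_{i\ell}.
\]
If $g$ vanishes somewhere, then it vanishes at a minimal element of $P$, and such an element has a parent in $R$. Thus $A_{\geq1}\subseteq\tilde A$, and setting all $b_{i\ell}$ to zero maps $\tilde A$ onto $A_{\geq1}$.

The operator $\delta+c_1=L+\delta\log\pi_1$ preserves $\tilde A$, and $c_1\in\tilde A$ because $1\in\tilde A$. For $f\in A_{\geq1}$ we have $\delta f+c_1f\in\tilde A$ and $\delta f\in K_P$. Setting the $b_{i\ell}$ to zero gives $\delta f+\bar c_1f\in A_{\geq1}$, where $\bar c_1$ is the image of $c_1$. Hence $\bar c_1-c_0$ multiplies $A_{\geq1}$ into $A$. It is constant, because $A_{\geq1}$ contains the coprime forms $\alpha^\bo$ and $\alpha^{\mathbf 2}$. So $L_0$ preserves $A_{\geq1}$.

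\smallskip
\emph{Step 3: $\nu$ is constant.}
Since $j$ is maximal in $P$, for $r<s$ the form
\[
e_{rs}=\bigl(\alpha^{(j)}_s-\alpha^{(j)}_r\bigr)\prod_{i\in P\setminus\{j\}}\alpha^{(i)}_r
\]
is the sum of the $u_x$ with $r<x_j\leq s$ and $x_i\leq r$ for $i\neq j$. So it lies in $U_r$. Now $\mu_0+\nu$ multiplies $e_{01}$ and $e_{02}$ into $A$, and $\mu_0$ multiplies $\alpha^\bz$ into $A$. Hence $\nu$ can have poles only along the divisors $\alpha^{(i)}_0=0$. Since $\mu_1$ is constant, we also have $\nu e_{12}\in A$. No $\alpha^{(i)}_0$ divides $e_{12}$, so $\nu$ has no poles.

\smallskip
\emph{Step 4: an invariant.}
For $s\leq s'$, let $[s,s']$ be the map equal to $s$ on $I$ and to $s'$ on $H$. Put $h=[0,1]$ and
\[
\phi=\frac{\alpha^h}{\alpha^\bz}=\prod_{i\in H}\frac{\alpha^{(i)}_1}{\alpha^{(i)}_0}.
\]
We show that $\delta\phi=0$ by computing $\delta\log\phi$ in two ways.

By \eqref{eqn:stable} and Step 3, the operator $L_0+\mu_0$ preserves both $\langle\alpha^\bz\rangle$ and $U_0$. By the quotient rule, $\delta$ preserves $U_0/\alpha^\bz$. A map $x$ that vanishes on $I$ has $x_j>0$ if and only if $x\neq\bz$, so M\"obius inversion gives $U_0=\langle\alpha^g-\alpha^\bz:g|_I=0\rangle$. Applying $\delta$ to $\phi-1\in U_0/\alpha^\bz$ and dividing by $\phi$, we find complex numbers $a_g$ with
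\begin{equation}\label{eqn:first}
\delta\log\phi=\sum_{g|_I=0}a_g\frac{\alpha^g}{\alpha^h},\qquad\sum_{g|_I=0}a_g=0 .
\end{equation}

For the second computation, let
\[
\Lambda(g)=\frac{L_0\alpha^g}{\alpha^g}=c_0+\sum_{i\in P}\delta\log\alpha^{(i)}_{g_i}.
\]
This is a combination of Laurent monomials $\alpha^{g'}/\alpha^g$ in the homogeneous variables, and $\delta\log\phi=\Lambda(h)-\Lambda(\bz)$. Since $L_0$ preserves $A_{\leq1}$, no variable $\alpha^{(i)}_s$ with $s\geq2$ occurs in $\Lambda(h)$ or $\Lambda(\bz)$.

We claim that no $\alpha^{(i)}_0$ occurs in them with a positive exponent. This is clear for $\Lambda(\bz)$. An offending monomial of $\Lambda(h)$ would have $i$th factor $\alpha^{(i)}_0/\alpha^{(i)}_1$ for some $i\in H$. However,
\[
\Lambda(h)=\Lambda([0,2])+\Lambda([1,1])-\Lambda([1,2]).
\]
Every monomial of the first term has $i$th factor of the form $\alpha^{(i)}_s/\alpha^{(i)}_2$. The other two terms do not involve $\alpha^{(i)}_0$, because $L_0$ preserves $A_{\geq1}$. This proves the claim.

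If $g|_I=0$ and $g\neq h$, then $\alpha^g/\alpha^h$ contains some $\alpha^{(i)}_s$ with $s\neq1$ to a positive power. So $a_g=0$ for all $g\neq h$ in \eqref{eqn:first}, and then $a_h=0$ as well. Thus $\delta\phi=0$. As $\phi$ is not constant, Lemma \ref{lem:obstruction} gives $\kappa\geq1$, a contradiction.
\end{proof}

The smallest case already shows how the obstruction arises.

\begin{ex}
Let $k=3$ and let $\cd$ be the path $1\to2\to3$. The model is toric if $N=\emptyset$ or $N=\{1\to2\}$, and it is not toric if $2\to3$ is random. In the latter case $P=H=\{2\}$. Drop the superscript $(2)$. The forms $e_{01}$ and $e_{02}$ are now coprime, so $\mu_0$ is constant too. Hence $L_0$ preserves the three lines
\[
A_{\leq0}=\langle\alpha_0\rangle,\qquad A_{\leq1}\cap A_{\geq1}=\langle\alpha_1\rangle,\qquad A_{\leq1}\cap U_0=\langle\alpha_1-\alpha_0\rangle .
\]
They lie in one plane, on which $L_0$ must be a scalar. So no torus in $G$ containing $S$ can move the ratio $\Pr(Z_2\leq1)/\Pr(Z_2=0)$.
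\end{ex}

\section{Complexity When All Edges Are Random}

In this section we take $N=E$ and $k\geq2$, and we compute $\kappa$ exactly. Now $\cg=\{0,\ldots,k-1\}^V$, and vertex $i$ has $k-1+|\pa(i)|$ parameters.

The answer depends on a set $B\subseteq V$ that we call the \emph{base}. If $k\geq3$, it is the set of sources. If $k=2$, it is the set of vertices $i$ such that every vertex of $\an(i)\cup\{i\}$ has at most one parent. In both cases $B$ contains the sources and is closed under taking ancestors.

A matrix $L$ indexed by states \emph{respects} the vertex $i$ if $L_{xy}=0$ whenever $x_i\neq y_i$. A function of $x$ is \emph{additive} if it has the form $\sum_i\mu_i(x_i)$. When a vertex $v$ is under discussion we drop it from the notation and write
\[
J_r(x)=\{j\in\pa(v):x_j>r\},\qquad b^J=\prod_{j\in J}b_{vj},\qquad F(r\mid x)=\alpha_rb^{J_r(x)}.
\]

\begin{lemma}\label{lem:additive}
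Let $N=E$, and let $L$ be a complex matrix that respects every source. If $\mu(x)=\sum_yL_{xy}p_y/p_x$ is additive, then $L$ is diagonal.
\end{lemma}

\begin{proof}
Assume that $L$ respects $1,\ldots,v-1$. We show that it respects $v$, and we may suppose that $v$ has a parent $u$. Let $K_{>v}$ be the field generated by the parameters of the vertices after $v$. Then
\[
\mu(x)=\sum_s\rho_s(x)\frac{f(s\mid x)}{f(x_v\mid x)},\qquad
\rho_s(x)=\sum_{y:\,y_v=s}L_{xy}\prod_{i>v}\frac{f_i(y_i\mid y)}{f_i(x_i\mid x)}\in K_{>v}.
\]
It suffices to prove that $\mu(x)\in K_{>v}$ for all $x$. Indeed, the $f(s\mid x)$ are linearly independent over $K_{>v}$, so this gives $\rho_s(x)=0$ for $s\neq x_v$. Lemma \ref{lem:basic} then gives $L_{xy}=0$ for $y_v\neq x_v$.

Rewrite the sum as
\[
\mu(x)=\frac{1}{f(x_v\mid x)}\sum_{s=0}^{k-1}\lambda_s(x)\,\alpha_sb^{J_s(x)},\qquad\lambda_s(x)\in K_{>v}.
\]

Suppose first that $r=x_v\geq1$, and let $J=\{j\in\pa(v):x_j=r\}$. Then $f(r\mid x)=b^{J_r(x)}w$, where $w=\alpha_r-\alpha_{r-1}b^J$ is irreducible. Change the coordinate $u$ of $x$ to obtain a state $x'$ such that exactly one of $x_u,x'_u$ equals $r$. Let $\bar x$ and $\bar x'$ be $x$ and $x'$ with the coordinate $v$ set to zero. By additivity,
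\[
\mu(x)=\mu(x')+\mu(\bar x)-\mu(\bar x').
\]
None of the three denominators on the right is divisible by $w$. So $w$ divides $\sum_s\lambda_s(x)\alpha_sb^{J_s(x)}$. Substituting $\alpha_{r-1}=\alpha_r/b^J$ shows that $\lambda_{r-1}(x)=-\lambda_r(x)$ and that all other $\lambda_s(x)$ vanish. Hence $\mu(x)=\lambda_r(x)\in K_{>v}$.

Now suppose that $x_v=0$, so that
\[
\mu(x)=\sum_s\lambda_s(x)\frac{\alpha_sb^{J_s(x)}}{\alpha_0b^{J_0(x)}}.
\]
Fix $s\geq1$. The exponent of $b_{vu}$ in the $s$th monomial is $-1$ if $1\leq x_u\leq s$, and is $0$ otherwise. Change $x_u$ to $0$ or $1$ so that this exponent changes, and call the result $x'$. Additivity and the first case give $\mu(x)-\mu(x')\in K_{>v}$. The $s$th monomial of $\mu(x)$ is not constant and does not occur in $\mu(x')$, so $\lambda_s(x)=0$. Hence $\mu(x)=\lambda_0(x)\in K_{>v}$.
\end{proof}

The next lemma passes the property of being respected from a vertex to its parents.

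\begin{lemma}\label{lem:rigid}
Let $N=E$, and let $L=\delta+c$ be a symmetry that respects every sink and every vertex of $B$. Then $L$ is diagonal and $L_{xx}$ depends only on $x_B$. Moreover, $\delta$ annihilates the parameters of every vertex outside $B$.
\end{lemma}

\begin{proof}
The last assertion follows from the first. For $i\notin B$, each $f_i(r\mid x)$ is a ratio of two sums of coordinates $p_y$ with $y_B=x_B$. These sums are eigenvectors of $L$ with the same eigenvalue, so $\delta$ annihilates their ratio. The parameters of $i$ are rational functions of the $f_i(r\mid x)$.

We prove the first assertion by induction on $|V\setminus B|$. It is trivial if $V=B$. Otherwise there is a sink $v\notin B$. Let $\cd'$ be $\cd$ with $v$ deleted, with probabilities $p'_x$ and parameter field $K'$. It has the same base and the same sources as $\cd$. Below, $x$ and $y$ are states of $\cd'$.

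Since $L$ respects $v$, there are complex matrices $L^0,\ldots,L^{k-1}$ with
\[
L\bigl(p'_xf(r\mid x)\bigr)=\sum_yL^r_{xy}\,p'_yf(r\mid y).
\]
They respect $B$ and the sinks of $\cd$ other than $v$. Put $\Delta^s=L^s-L^{s+1}$ for $0\leq s\leq k-2$. Summation by parts gives
\begin{equation}\label{eqn:parts}
L\bigl(p'_xF(r\mid x)\bigr)=\sum_yp'_y\Bigl(L^r_{xy}F(r\mid y)+\sum_{s<r}\Delta^s_{xy}F(s\mid y)\Bigr).
\end{equation}
For $r=k-1$ the left side is $Lp'_x$. So for $r\leq k-2$, equation \eqref{eqn:twist} gives
\begin{multline*}
\delta\log\alpha_r+\sum_{j\in J_r(x)}\delta\log b_{vj}\\
=\sum_y\frac{p'_y}{p'_x}\Bigl(L^r_{xy}\frac{b^{J_r(y)}}{b^{J_r(x)}}-L^{k-1}_{xy}
+\sum_{s<r}\Delta^s_{xy}\frac{\alpha_sb^{J_s(y)}}{\alpha_rb^{J_r(x)}}
-\sum_{s\leq k-2}\Delta^s_{xy}\alpha_sb^{J_s(y)}\Bigr).
\end{multline*}
The right side is a Laurent polynomial over $K'$ in the parameters of $v$. The left side is an affine function of the indicator vector of $J_r(x)$. Hence so is the coefficient of each Laurent monomial. In particular each coefficient is additive in $x$, and Lemma \ref{lem:additive} for $\cd'$ applies to it.

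For $s\leq k-2$ and $J\subseteq\pa(v)$, the coefficient of $\alpha_sb^J$ is $-\psi_{s,J}(x)$, where
\[
\psi_{s,J}(x)=\sum_{y:\,J_s(y)=J}\Delta^s_{xy}\frac{p'_y}{p'_x}.
\]
Applying Lemma \ref{lem:additive} for every $J$ shows that $\Delta^s$ is diagonal. So all the $L^r$ have the same off-diagonal entries.

Next take a nonconstant Laurent monomial in the $b_{vj}$ alone. Its coefficient involves just those entries $L^r_{xy}$ for which $b^{J_r(y)}/b^{J_r(x)}$ equals that monomial. They are off the diagonal, so they vanish by Lemma \ref{lem:additive}. A nonzero off-diagonal entry therefore has $J_r(x)=J_r(y)$ for all $r\leq k-2$. Thus the $L^r$ respect every parent of $v$, and hence every sink of $\cd'$.

We now show that $\Delta^s=0$. The function $\psi_{s,J}(x)$ equals $\Delta^s_{xx}$ if $J_s(x)=J$ and is zero otherwise. For each $r\leq k-2$ it is an affine function of the indicator vector of $J_r(x)$. There are three cases.
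\begin{enumerate}
\item Let $k\geq3$. Taking $r=0$ and $r=k-2$, we see that $\psi_{s,J}$ does not change when a coordinate moves within $\{1,\ldots,k-1\}$ or within $\{0,\ldots,k-2\}$. These sets overlap, so $\psi_{s,J}$ is constant. It vanishes somewhere because $v$ has a parent, so it is zero.

\item Let $k=2$ and $|\pa(v)|\geq2$. Then $\psi_{0,J}$ is an affine function on a cube of dimension at least two that vanishes at all but at most one vertex. So it is zero.

\item Let $k=2$ and $\pa(v)=\{u\}$. Then $u\notin B$ and $\psi_{0,J}$ depends only on $x_u$. By \eqref{eqn:parts},
\[
\delta p'_x+cp'_x=\sum_yL^1_{xy}p'_y+\alpha_0\,\psi_{0,\emptyset}(x)p'_x+\alpha_0b_{vu}\,\psi_{0,\{u\}}(x)p'_x .
\]
As a vector indexed by $x$, the left side satisfies the linear equations over $K'$ that define the tangent space $\ct'$ of the model on $\cd'$. The elements $1,\alpha_0,\alpha_0b_{vu}$ are linearly independent over $K'$, so each of the three coefficient vectors lies in $\ct'$. Thus the diagonal matrix with entries $\psi_{0,J}(x)$ is a symmetry for $\cd'$. By induction $\psi_{0,J}$ depends only on $x_B$. Since $u\notin B$, it is constant and hence zero.
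\end{enumerate}

So all the $L^r$ equal one matrix $L'$, and \eqref{eqn:parts} gives $Lp'_x=\sum_yL'_{xy}p'_y$. Hence $L'$ is a symmetry for $\cd'$, and it respects $B$ and the sinks of $\cd'$. By induction it is diagonal with entries depending only on $x_B$. The same then holds for $L$.
\end{proof}

We can now compute the complexity.

\begin{thm}\label{thm:complexity}
Let $k\geq2$ and $N=E$. Let $M$ be the set of vertices that are neither sinks nor in the base. The $k$-state model on $(\cd,N)$ has complexity
\[
\kappa=\sum_{i\in M}\bigl(k-1+|\pa(i)|\bigr).
\]
\end{thm}

\begin{proof}
Let $\Sigma$ be the set of sinks outside $B$, and let $p^\circ_x$ be the probabilities of the network $\cd^\circ$ induced on $B\cup M$. The products $p^\circ_x\prod_{d\in\Sigma}F_d(r_d\mid x)$ form a basis of $W$.

We first construct a torus. Consider the maps
\[
p_x\longmapsto p_x\prod_{i\in B}\tau_i(x_i,x_{\pa(i)}),
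\]
where the $\tau_i$ are arbitrary functions with values in $\cc^*$. For $k\geq3$ these come from the source tori. For $k=2$ they also preserve $Y$. Indeed, $B$ is then a forest in which each vertex has at most one parent. At a general point we can normalize the factors $\tau_if_i$ from the leaves of this forest to its roots, moving each normalizing sum into the factor of the parent, or into $t$ at a root. Each resulting table has the form \eqref{eqn:F}, since a general pair of numbers can be written as $(\alpha_0,\alpha_0b)$.

These maps and the sink tori of $\Sigma$ are diagonal in the basis above, so they generate a torus $S$. Two general points of $Y$ with the same parameters on $M$ lie in one $S$-orbit. Hence $\kappa$ is at most the number of parameters of $M$, which is the stated sum.

For the lower bound, let $L=\delta+c$ be a symmetry that preserves the weight spaces of $S$. It preserves $\langle p^\circ_x\rangle$, the space of weight zero for the sink tori. So it restricts to a symmetry $L^\circ$ for $\cd^\circ$, whose derivation is the restriction of $\delta$. Different values of $x_B$ give different weights, so $L^\circ$ respects $B$.

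Fix $d\in\Sigma$ and $r\leq k-2$, and define $J_r$ using the parents of $d$. Since $L$ preserves weights,
\[
L\bigl(p^\circ_xF_d(r\mid x)\bigr)=F_d(r\mid x)\sum_yL^r_{xy}p^\circ_y
\]
for a complex matrix $L^r$ that respects $B$ and has $L^r_{xy}=0$ unless $J_r(x)=J_r(y)$. By \eqref{eqn:twist},
\[
\sum_y(L^r-L^\circ)_{xy}\frac{p^\circ_y}{p^\circ_x}=\delta\log F_d(r\mid x).
\]
The right side is additive by \eqref{eqn:F}, so Lemma \ref{lem:additive} shows that $L^r-L^\circ$ is diagonal. As this holds for every $r\leq k-2$, the matrix $L^\circ$ respects all parents of $d$.

Every sink of $\cd^\circ$ lies in $B$ or is a parent of a vertex of $\Sigma$. So Lemma \ref{lem:rigid} applies to $L^\circ$, and $\delta$ annihilates all parameters of $M$. Lemma \ref{lem:obstruction} now gives the lower bound.
\end{proof}

For $k=2$, the set $M$ is nonempty exactly when some vertex has a child and at least two parents. This gives the following classification.

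\begin{cor}\label{cor:noisyor}
A fully observed noisy-OR network, with a free parameter on every edge and a free leak at every vertex, is toric if and only if every vertex with at least two parents is a sink.
\end{cor}

In particular, the binary path $1\to2\to3$ with both edges random is toric, so Theorem \ref{thm:main} needs the hypothesis $k\geq3$. Our last example shows how small the maximal torus can be.

\begin{ex}
Let $n\geq4$, and let $\cd$ have all edges $j\to i$ with $j<i\leq n-1$, together with the edge $n-1\to n$. With all edges fixed, the model is toric by \cite{HS21}. With all edges random, the cone $Y$ has dimension $n(k-1)+\binom{n-1}{2}+2$. If $k\geq3$, then $M=\{2,\ldots,n-1\}$ and a maximal torus has dimension $2k$. If $k=2$, then $M=\{3,\ldots,n-1\}$ and a maximal torus has dimension $6$. Neither number depends on $n$. By the remark in Section \ref{sec:sym}, no larger torus acts faithfully on $Y$, even by nonlinear automorphisms.
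\end{ex}

\end{document}
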